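# Generalized Quasi-Equilibrium Problems without Admissibility

Claude

*Autonomous unpublished manuscript*

## 0. INTRODUCTION

Given multimaps $S:X\multimap X$ and $T:X\multimap Y$ and an extended real-valued function $\phi$, the *generalized quasi-equilibrium problem* asks for

(GQEP) $\quad\hat x\in S(\hat x)$ and $\hat y\in T(\hat x)$ such that $\phi(\hat x,\hat y,u)\ge0$ for all $u\in S(\hat x)$.

If $\phi$ does not depend on $y$, this is a quasi-equilibrium problem. If also $S\equiv X$, it is, up to sign, the equilibrium problem of Blum and Oettli [3].

Lin and Park [14, Theorem 5] solved (GQEP) for compact acyclic $T$ when $X$ and $Y$ are convex sets admissible in the sense of Klee. Admissibility enters through a theorem of Park [16] that rests on fixed points of acyclic maps. Park [15] also obtained fixed points for all compact closed maps in his larger class $\mathfrak B$, again on admissible convex sets.

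Beyond admissible sets, the closest work is Cauty's. In [5] he states a fixed point theorem for compact rationally acyclic maps which covers convex sets in metrizable topological vector spaces, and in [6] he surveys the passage to nonmetrizable spaces. A theorem of that kind would remove admissibility from [14, Theorem 5]. We use no result of [5, 6], and we go beyond acyclic maps.

In this paper we determine exactly which maps $T$ can be allowed. Let $X$ be any convex set in a Hausdorff topological vector space, $Y$ a completely regular space, and $T$ upper semicontinuous with compact values. Consider all compact closed convex-valued $S$ that are lower semicontinuous at their fixed points, and all continuous $\phi$ that are quasi-convex in $u$ and nonnegative at $u=x$. We prove that (GQEP) is solvable for all these data **if and only if** $T$ is *universal*, a condition on the restrictions of $T$ to polytopes (Theorem 2). Acyclic maps are universal, so [14, Theorem 5] holds without admissibility and without compactness of $T$.

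This characterization has no fixed point theorem for universal maps behind it. We construct a compact closed universal self-map of a convex set in a metrizable topological vector space which has no fixed point (Theorem 3). Thus admissibility cannot be omitted from Park's theorem on $\mathfrak B$, a question that to our knowledge was open. Our substitute is Theorem 1, which reduces a compact convex-valued fixed point problem with finitely many parameters to one on a polytope.

## 1. PRELIMINARIES

All spaces are Hausdorff, and t.v.s. means real topological vector space. Multimaps, or *maps*, have nonempty values. A map is *closed* if its graph is closed, and *compact* if its range lies in a compact subset of the target. It is *acyclic* if it is upper semicontinuous (u.s.c.) and its values are compact and acyclic for rational Čech homology. A convex set $X$ is *admissible* if the inclusion of each compact subset is a uniform limit of continuous functions into $X$ with finite-dimensional range.

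The result to be improved is the following.

**THEOREM 0** [14, Theorem 5]. *Let $X,Y$ be admissible convex subsets of t.v.s., $S:X\multimap X$ a compact continuous map with closed convex values, and $T:X\multimap Y$ a compact acyclic map. Let $\phi:X\times Y\times X\to\overline{\mathbb R}$ be continuous and quasi-convex in its last variable, with $\phi(x,y,x)\ge0$ for $y\in T(x)$. Then* (GQEP) *has a solution.*

Neighborhoods of $0$ are taken open and balanced, and $V^{[j]}$ is the sum of $j$ copies of $V$. A *polytope* $Q$ is the convex hull of a nonempty finite set. Its relative interior and boundary are $Q^\circ$ and $\partial Q$. The unit $n$-sphere is $\Sigma^n$.

Let $X$ be convex and $T:X\multimap Y$ u.s.c. with compact values. For compact $A\subset X$, the set
$$\Gamma_A=\{(x,y):x\in A,\ y\in T(x)\}$$
is compact. We call $T$ *universal* if, for every polytope $Q\subset X$ and every continuous $h:\Gamma_Q\to Q$, there is $(x,y)\in\Gamma_Q$ with $h(x,y)=x$. This says that the projections $\Gamma_Q\to Q$ are universal in the sense of Holsztyński [11]. Park's class $\mathfrak B$ is defined by the same condition for functions $h$ of $y$ alone. Thus universal maps belong to $\mathfrak B$.

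For a spectrum $R$, let $R_*$ be the associated unreduced homology theory and $R^*$ the Čech cohomology theory on compact pairs [13]. For locally compact $\Omega$, let $R_c^*(\Omega)$ be the reduced cohomology of the one-point compactification. It is contravariant for proper functions and covariant for open inclusions. The sphere spectrum is $\mathbb S$, and $\tau\in\mathbb S^m_c(Q^\circ)=\mathbb S^m(Q,\partial Q)$ denotes a generator, where $m=\dim Q$. We use these standard facts [1, 13, 17, 18].

**(A)** For closed $C\subset\Omega$ there is a natural exact sequence
$$R^q_c(\Omega\setminus C)\to R^q_c(\Omega)\to R^q_c(C)\to R_c^{q+1}(\Omega\setminus C).$$
Also, $R^*$ takes decreasing intersections of compact sets to direct limits.

**(B)** (Duality.) For open subsets $O$ of a stably framed $l$-manifold without boundary, $R^q_c(O)\cong R_{l-q}(O)$, naturally in $O$ and $R$.

**(C)** (Vietoris–Begle.) A proper surjection of locally compact spaces whose fibers are acyclic over a group $G$ induces an isomorphism on $H_c^*(\,\cdot\,;G)$.

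**(D)** (Freudenthal.) If $C$ is compact metric and $\dim C\le2k-2$, then $[C,\Sigma^k]\to\mathbb S^k(C)$ is bijective.

**(E)** (Atiyah–Hirzebruch.) A continuous function between finite-dimensional compact metric spaces that induces an isomorphism on integral Čech cohomology induces one on $\mathbb S^*$.

Let $p$ be a prime. Call $R$ *$p$-finite* if its homotopy groups are finite $p$-groups and vanish outside some range of degrees $0,\dots,b$. Such an $R$ is built by cofiber sequences from finitely many *layers*, each an Eilenberg–MacLane spectrum of $\mathbb F_p$ in a degree between $0$ and $b$. By the five lemma, (C) holds for $R_c^*$ when the fibers are $\mathbb F_p$-acyclic.

We also need the following, in which $H_G^*$ is Borel cohomology and coefficients are in $\mathbb F_p$.

**STEENROD'S THEOREM** [19, Chapters VII, VIII]. *Let $G=\mathbb Z/p$ act cyclically on $P^p$, where $P$ is a finite complex. The image of the restriction to the diagonal*
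$$H^*_G(P^p)\to H^*(BG)\otimes H^*(P)$$
*is generated over $H^*(BG)$ by homogeneous classes $\mathrm{St}(w)$, where $w$ runs through a homogeneous basis of $H^*(P)$. Here $\mathrm{St}(w)-c_w\otimes w\in H^*(BG)\otimes H^{>|w|}(P)$, and $c_w$ has degree $(p-1)|w|$ and is not a zero divisor.*

The next lemma is classical; compare [10].

**LEMMA 1.** *Let $T:X\multimap Y$ be u.s.c. with compact values.*

(a) *If $Q\subset X$ is a polytope and a continuous $h:\Gamma_Q\to Q$ satisfies $h(x,y)\ne x$ everywhere, then the projection $(\Gamma_Q,\Gamma_{\partial Q})\to(Q,\partial Q)$ is homotopic, as a function of pairs, to one with values in $\partial Q$.*

(b) *If the values of $T$ are acyclic over some fixed field, then $T$ is universal.*

*Proof.* Identify $Q$ with a Euclidean ball, and push $x$ to the boundary along the ray from $h(x,y)$ through $x$. This proves (a). In case (b), the projection is an isomorphism on $H^m(Q,\partial Q)\neq0$ by (C), so no such $h$ exists. ∎

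## 2. TWO VANISHING LEMMAS

Throughout this section $E$ is a t.v.s., $p$ is a prime, and ordinary homology and cohomology have coefficients in $\mathbb F_p$. The first lemma combines Smith's localization argument with the arithmetic mean. That symmetric means restrict homology goes back to Eckmann [9].

**LEMMA 2.** *Let $A\subset E$ be compact and $V$ a neighborhood of $0$. There are a neighborhood $V'\subset V$ of $0$ and an integer $d\ge0$ such that, for every convex $C\subset E$ and every $q>d$, the homomorphism of singular homology*
$$H_q(C\cap(A+V'))\to H_q(C\cap(A+V))$$
*is zero.*

*Proof.* Choose $W$ and $V'$ with $W^{[2p^2]}\subset V$ and $V'+V'\subset W$. Choose $a_1,\dots,a_r\in A$ with $A+V'\subset\bigcup_i(a_i+W)$, and put $d=2r^p$. Given $C$, write
$$O=C\cap(A+V'),\qquad O'=C\cap(A+V),\qquad O_i=O\cap(a_i+W).$$

The group $G=\mathbb Z/p$ acts cyclically on $O^p$, which is covered by the open boxes $O_{i_1}\times\dots\times O_{i_p}$. Call a box *free* if it is disjoint from its translates by all nonzero elements of $G$. Let $U$ be the union of the free boxes and $M$ the union of the others. Both sets are open and invariant, and $M$ contains the diagonal.

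If a box is not free, there is $g\ne0$ with $O_{i_k}\cap O_{i_{k+g}}\ne\emptyset$ for all $k$ modulo $p$. Since $g$ generates $G$, each coordinate of a point of this box lies in $a_{i_1}+W^{[2p]}$. The mean of the coordinates therefore lies in $C\cap(a_{i_1}+V)$. So the mean is a continuous invariant function $\mu:M\to O'$.

Take $t\in H^2(BG)$ with all powers nonzero. The union of the translates of a free box maps equivariantly to $G$, so $t$ vanishes on it. Since $L\le r^p$ such open sets cover $U$, the class $t^L$ lifts to some $\theta\in H_G^{2L}(O^p,U)$.

Suppose the homomorphism in the statement is nonzero in degree $q$. Then there are $u\in H^q(O')$, a finite complex $P$, and a continuous $f:P\to O$ with $v=f^*(u|_O)\ne0$. By excision,
$$(\theta|_M)\smile\mu^*u\in H_G^{2L+q}(M,M\cap U)\cong H_G^{2L+q}(O^p,U).$$
The resulting class on $O^p$ restricts to $t^L\otimes u|_O$ on the diagonal. Pulling back to $P^p$ and applying Steenrod's theorem, we get
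$$t^L\otimes v=\sum_w b_w\,\mathrm{St}(w)$$
with homogeneous $b_w\in H^*(BG)$.

Let $j$ be the least degree of a $w$ with $b_w\ne0$. The component of the right side in $H^*(BG)\otimes H^j(P)$ is $\sum_{|w|=j}b_wc_w\otimes w\ne0$. Hence $j=q$ and $2L\ge(p-1)q$, so $q\le d$. ∎

The next lemma takes the place of admissibility. Replacing approximating functions by homological data is also the guiding idea of [5].

**LEMMA 3.** *Let $X\subset E$ be convex, $K\subset X$ nonempty and compact, $V$ a neighborhood of $0$, and $R$ a $p$-finite spectrum. There is a polytope $Q\subset X$, of some dimension $m$, such that the projection of*
$$D=\{(y,x)\in K\times Q^\circ:x-y\notin V\}$$
*to $Q^\circ$ induces the zero homomorphism $R_c^m(Q^\circ)\to R_c^m(D)$.*

*Proof. Step 1: choice of $Q$.* Let $R$ have $\ell\ge1$ layers, in degrees at most $b$. Choose $V_*$ with $V_*^{[3]}\subset V$. Choose compact sets $A_1,\dots,A_r\subset K$ whose relative interiors cover $K$ and which satisfy $A_i-A_i\subset V_*$. For nonempty $\sigma\subset\{1,\dots,r\}$, put $A_\sigma=\bigcap_{i\in\sigma}A_i$.

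Put $J=r\ell$. Repeated use of Lemma 2 gives $V_0\subset\dots\subset V_J=V_*$ and $d$ such that
$$H_q(C\cap(A_\sigma+V_j))\to H_q(C\cap(A_\sigma+V_{j+1}))\quad\text{is zero}\tag{1}$$
for all $q>d$, $j<J$, $\sigma$, and convex $C$.

Put $k=d+b+1$. Choose $W$ such that $W^{[k+1]}\subset V_0$ and each set $K\cap(a+W)$, $a\in K$, lies in some $A_i$. Take $W'$ with $W'+W'\subset W$ and a finite $I\subset K$ with $K\subset I+W'$. Let $Q=\operatorname{co}I$.

*Step 2: an auxiliary complex.* Let $N$ be the simplicial complex whose simplices are the sets $s\subset I$ with $s-s\subset W$. A partition of unity gives a continuous $\kappa:K\to N$ such that $y-a\in W'$ for each vertex $a$ of the carrier of $\kappa(y)$. Let $N'$ be the $k$-skeleton and $N''=N\setminus N'$.

For $z\in N$, let $\sigma(z)$ be the set of those $i$ for which $A_i$ contains all vertices of the carrier of $z$. This set is nonempty, and $\sigma(z')\subset\sigma(z)$ for $z'$ near $z$. Consequently
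$$\Omega^j=\{(z,x)\in N\times Q^\circ:x\in A_{\sigma(z)}+V_j\}$$
is open. Let $C^j$ be its complement in $N\times Q^\circ$. A vertical bar will denote the part lying over a subset of $N$.

If $(\kappa(y),x)\in\Omega^J$, then $x-y\in V_*^{[3]}\subset V$. Thus $(y,x)\mapsto(\kappa(y),x)$ sends $D$ properly into $C^J$. It suffices to show that each $\alpha\in R_c^m(Q^\circ)$ pulls back to zero on $C^J$.

*Step 3: the skeleton.* Let $\rho_0:N'\to Q$ be affine on simplices and the identity on vertices. Fix $q_0\in Q^\circ$ and $0<\varepsilon<1$ with $\varepsilon(q_0-Q)\subset W$, and put $\rho=(1-\varepsilon)\rho_0+\varepsilon q_0$. Then $\rho(z)\in Q^\circ$, and $\rho(z)\in a+W^{[k+1]}$ for each vertex $a$ of the carrier of $z$. So the graph of $\rho$ lies in $\Omega^0$.

Identify $Q^\circ$ topologically with $\mathbb R^m$. On $C^0|N'$, the projection to $\mathbb R^m$ is properly homotopic to $(z,x)\mapsto x-\rho(z)$, which omits an open ball. The complement of that ball has contractible one-point compactification. Hence $\alpha$ vanishes on $C^0|N'$. By (A), its pullback to $C^0$ comes from some $\beta\in R_c^m(C^0|N'')$.

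*Step 4: the remaining simplices.* We claim that
$$R_c^{m+1}(\Omega^0|N'')\to R_c^{m+1}(\Omega^J|N'')\quad\text{is zero.}\tag{2}$$

Say that a sequence of homomorphisms $G_0\to\dots\to G_J$ has *order at most $a$* if every composite of $a$ consecutive arrows is zero. If $G'_j\to G_j\to G''_j$ is exact and natural in $j$, and the outer sequences have orders at most $a'$ and $a''$, then the middle one has order at most $a'+a''$.

The set $N_\sigma=\{z\in N'':\sigma(z)=\sigma\}$ is a difference of subcomplexes and consists of open simplices of dimension greater than $k$. So $H_c^s(N_\sigma)=0$ for $s\le k$. Moreover,
$$\Omega^j|N_\sigma=N_\sigma\times B^j_\sigma,\qquad B^j_\sigma=Q^\circ\cap(A_\sigma+V_j).$$
The Künneth formula and (B) give
$$H_c^{m+i}(\Omega^j|N_\sigma)\cong\bigoplus_{s>k}H_c^s(N_\sigma)\otimes H_{s-i}(B_\sigma^j).$$
For $i\le b+1$ we have $s-i>d$. By (1), these groups form a sequence of order at most $1$.

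Filter $N''$ by the closed sets $\{z:|\sigma(z)|\ge h\}$, $1\le h\le r$. Each of the $r$ strata is a topological disjoint union of sets $N_\sigma$. By (A), the sequence $H_c^{m+i}(\Omega^j|N'')$ has order at most $r$ for $i\le b+1$. Passing through the $\ell$ layers of $R$ proves (2).

Finally, $R_c^m(N''\times Q^\circ)=0$, since $H_c^i(N'')=0$ for $i\le b$. So the connecting homomorphism
$$R_c^m(C^J|N'')\to R_c^{m+1}(\Omega^J|N'')$$
is injective. By naturality and (2), it annihilates the restriction of $\beta$. That restriction is therefore zero, and so is the pullback of $\alpha$ to $C^J$. ∎

## 3. A FINITE-DIMENSIONAL REDUCTION THEOREM

From Lemma 3 we deduce our main tool.

**THEOREM 1.** *Let $X$ be a nonempty convex subset of a t.v.s. $E$, $\Delta$ a finite-dimensional simplex, and $\Phi:X\times\Delta\multimap X$ a compact closed map with convex values. Let $U\subset X\times\Delta$ be an open set containing*
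$$Z=\{(x,s):x\in\Phi(x,s)\}.$$
*Then there are a polytope $Q\subset X$ and a continuous $g:Q\times\Delta\to Q$ such that $g(x,s)=x$ implies $(x,s)\in U$.*

*Proof.* Let $K\subset X$ be a compact set containing the range of $\Phi$. Then $Z$ is compact.

Suppose first that $X$ is finite-dimensional, and use Euclidean norms. By compactness and closedness, there is $\varepsilon>0$ such that $(x,s)\in U$ whenever some $(x',s')$ within $\varepsilon$ of $(x,s)$ satisfies $\operatorname{dist}(x,\Phi(x',s'))\le2\varepsilon$. Let $Q$ be the convex hull of a finite $\varepsilon$-net in $K$. Cellina's approximation theorem [2, Section 1.12] gives a continuous $f:Q\times\Delta\to\operatorname{co}K$ whose graph lies within $\varepsilon$ of the graph of $\Phi$. Let $g$ be $f$ followed by the nearest-point projection onto $Q$. Then $|g-f|\le\varepsilon$, so $g$ has the required property.

Now let $X$ be infinite-dimensional. Embed $\Delta$ as a retract of a sphere $\Sigma=\Sigma^n$, $n\ge1$. Pulling back $\Phi$ and $U$ by the retraction, we may replace $\Delta$ by $\Sigma$.

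Give $\Sigma$ its standard stable framing, and let $e\in\mathbb S_n(\Sigma)$ be dual to $1\in\mathbb S^0(\Sigma)$. Given a morphism $\mathbb S\to R$, say that a subset $A\subset X\times\Sigma$ *carries $e$ in $R$* if the image of $e$ in $R_n(\Sigma)$ comes from $R_n(A)$ under the projection. For a polytope $Q$ of dimension $m$, the class $\tau\times1$ on $Q^\circ\times\Sigma$ is dual to $\pm e$. Hence (A) and (B) give, for open $O\subset Q^\circ\times\Sigma$,
$$O\text{ carries }e\text{ in }R\iff\tau\times1\text{ vanishes in }R_c^m\big((Q^\circ\times\Sigma)\setminus O\big).\tag{3}$$

*Step 1: every open $U'\supset Z$ carries $e$ in every $p$-finite $R$.* There is a neighborhood $V$ of $0$ such that
$$y\in\Phi(x,s),\quad x-y\in V\quad\Longrightarrow\quad(x,s)\in U'.$$
Otherwise, compactness of $K\times\Sigma$ and closedness of $\Phi$ would give a net outside $U'$ converging to a point of $Z$.

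Take $Q$ and $D$ from Lemma 3, and put
$$C=(Q^\circ\times\Sigma)\setminus U',\qquad \widetilde C=\{(x,s,y):(x,s)\in C,\ y\in\Phi(x,s)\}.$$
The projection $\widetilde C\to Q^\circ$ factors properly through $D$, so the image of $\tau$ in $R_c^m(\widetilde C)$ is zero. The projection $\widetilde C\to C$ is proper with nonempty compact convex fibers, so it induces an isomorphism on $R_c^*$. Now apply (3) to $O=U'\cap(Q^\circ\times\Sigma)$.

*Step 2: one compact polyhedron $P\subset U$ carries $e$ in every $p$-finite $R$, for every $p$.* Choose a product neighborhood $\mathcal W=W\times B$ of $0$ in $E\times\mathbb R^{n+1}$ with
$$(Z+\mathcal W^{[2n+4]})\cap(X\times\Sigma)\subset U.$$
Put $U'=(Z+\mathcal W)\cap(X\times\Sigma)$. Choose a finite $I\subset K$ with $K\subset I+W$, and let $Q_0=\operatorname{co}I$. The closure of $(Z+\mathcal W^{[2n+3]})\cap(Q_0\times\Sigma)$ is a compact subset of $U$. Choose a compact polyhedron $P\subset U\cap(Q_0\times\Sigma)$ containing it.

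Since $R$ has no homotopy in negative degrees, every class in $R_n(U')$ comes from a continuous $f=(f_1,f_2):L\to U'$, where $L$ is a finite complex of dimension at most $n$. The open sets $f_1^{-1}(a+W^{[2]})$, $a\in I$, cover $L$. Take a subordinate partition of unity $(\beta_a)$ with at most $n+1$ members nonzero at any point, and put $f_1'=\sum_a\beta_aa$.

Then $f_1'-f_1$ takes values in $W^{[2n+2]}$. So $(f_1',f_2)$ sends $L$ into $P$, and it has the same projection to $\Sigma$ as $f$. The assertion follows from Step 1.

*Step 3: $P$ carries $e$ in $\mathbb S$.* Let $M$ be the cofiber of the morphism of suspension spectra induced by $P_+\to\Sigma_+$. It has finitely many cells, all of nonnegative dimension, so $\pi_n(M)$ is finitely generated. Let $\bar e\in\pi_n(M)$ be the image of $e$.

If $\bar e\ne0$, there is a prime power $q=p^\nu$ with $\bar e\notin q\pi_n(M)$. Then $\bar e$ has nonzero image in $\pi_n(M\wedge\mathbb S/q)$, where $\mathbb S/q$ is the Moore spectrum. Let $R$ be the Postnikov truncation of $\mathbb S/q$ to degrees at most $n$. It is $p$-finite, and
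$$\pi_n(M\wedge\mathbb S/q)\cong\pi_n(M\wedge R).$$
But $\bar e$ vanishes in the last group by Step 2. Hence $\bar e=0$, which is the assertion.

*Step 4: construction of $g$.* Choose a polytope $Q$ with $Q_0\subset Q\subset X$ and $m=\dim Q\ge n+4$. Moving the first coordinate slightly toward an interior point of $Q$ sends $P$ into $O=U\cap(Q^\circ\times\Sigma)$. So $O$ carries $e$ in $\mathbb S$.

Put $C=(Q\times\Sigma)\setminus O$. By (3), $\tau\times1$ vanishes in $\mathbb S^m(C,\partial Q\times\Sigma)$. Up to sign, this class is the coboundary of the stable class of the projection
$$\partial Q\times\Sigma\to\partial Q\cong\Sigma^{m-1}.$$
That stable class therefore extends over $C$. Since $\dim C\le m+n\le2(m-1)-2$, fact (D) and the homotopy extension theorem show that the projection itself extends to a continuous $\rho:C\to\partial Q$.

Identify $Q$ topologically with the unit ball, and extend $-\rho$ to a continuous $g:Q\times\Sigma\to Q$. Let $(x,s)\in C$. If $x\in Q^\circ$, then $g(x,s)\in\partial Q$. If $x\in\partial Q$, then $g(x,s)=-x$. In both cases $g(x,s)\ne x$, so all solutions of $g(x,s)=x$ lie in $O\subset U$. ∎

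*Remarks.* 1. In the infinite-dimensional case, $g$ is not claimed to approximate $\Phi$. Only its fixed points are controlled.

2. By Brouwer's theorem, Theorem 1 implies $Z\ne\emptyset$. It thus contains the Schauder and Kakutani theorems for compact maps without local convexity. We claim no novelty for these; see [5, 6].

## 4. GENERALIZED QUASI-EQUILIBRIUM PROBLEMS

We now come to the main result. A map $S$ is *lower semicontinuous* (l.s.c.) *at $x$* if every open set meeting $S(x)$ also meets $S(x')$ for all $x'$ near $x$. Put
$$D_S=\{(x,y,u)\in X\times Y\times X:u\in S(x)\}.$$

**THEOREM 2.** *Let $X$ be a nonempty convex subset of a t.v.s., $Y$ a completely regular space, and $T:X\multimap Y$ an u.s.c. map with compact values. The following are equivalent.*

(a) *$T$ is universal.*

(b) (GQEP) *has a solution whenever $S:X\multimap X$ and $\phi:D_S\to\overline{\mathbb R}$ satisfy:*

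  (i) *$S$ is compact, closed, convex-valued, and l.s.c. at each of its fixed points;*

  (ii) *$\phi$ is continuous, and each $\phi(x,y,\cdot)$ is quasi-convex on $S(x)$;*

  (iii) *$\phi(x,y,x)\ge0$ whenever $x\in S(x)$ and $y\in T(x)$.*

*Proof.* (a) ⇒ (b). Suppose there is no solution. The set $F=\{x:x\in S(x)\}$ is compact, and hence so is $\Gamma_F$. For each $z=(x,y)\in\Gamma_F$, choose $u_z\in S(x)$ and a real $c_z$ with $\phi(x,y,u_z)<c_z<0$.

By (i) and (ii), there are open sets $A_z\ni x$, $B_z\ni y$, and $N_z\ni u_z$ such that $\phi<c_z$ on $D_S\cap(A_z\times B_z\times N_z)$, and $S(x')$ meets $N_z$ for all $x'\in A_z$. Define
$$S_z(x')=\begin{cases}\{u\in S(x'):\phi(x',y',u)\le c_z\text{ for all }y'\in B_z\},&x'\in A_z,\\ S(x'),&x'\notin A_z.\end{cases}$$
These sets are nonempty and convex. The graph of $S_z$ is obtained from that of $S$ by removing a relatively open subset, so $S_z$ is closed.

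Choose a continuous $\psi_z:X\times Y\to[0,1]$ which equals $1$ at $z$ and vanishes outside $A_z\times B_z$. By compactness, finitely many of these functions, say $\psi_1,\dots,\psi_n$, have sum greater than $1/2$ on $\Gamma_F$. (Take $n=0$ if $F$ is empty.) Index the associated objects accordingly, and put
$$S_0=S,\qquad\psi_0=\max\Big\{0,\tfrac12-\sum_{i=1}^n\psi_i\Big\},\qquad\lambda_i=\psi_i\Big/\sum_{j=0}^n\psi_j .$$
Then $\lambda=(\lambda_0,\dots,\lambda_n)$ is a continuous function from $X\times Y$ to the standard simplex $\Delta$, and $\lambda_0=0$ on $\Gamma_F$. Define
$$\Phi(x,s)=\sum_{i=0}^ns_iS_i(x)\subset S(x),\qquad(x,s)\in X\times\Delta.$$
This map is compact and convex-valued. It is closed because the $S_i$ are closed and compact.

We claim that
$$x\notin\Phi(x,\lambda(x,y))\qquad\text{for all }x\in X,\ y\in T(x).\tag{4}$$
Otherwise $x\in S(x)$, so $(x,y)\in\Gamma_F$ and $x=\sum_{i\ge1}\lambda_i(x,y)u_i$ with $u_i\in S_i(x)$. If $\lambda_i(x,y)>0$, then $(x,y)\in A_i\times B_i$, and so $\phi(x,y,u_i)\le c_i<0$. Quasi-convexity gives $\phi(x,y,x)<0$, contrary to (iii).

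The set $\Lambda=\{(x,\lambda(x,y)):x\in X,\ y\in T(x)\}$ is the graph of an u.s.c. map with compact values, so it is closed in $X\times\Delta$. By (4), Theorem 1 applies to its complement $U$. Let $Q$ and $g$ be as in that theorem. Then $h(x,y)=g(x,\lambda(x,y))$ is a continuous function $\Gamma_Q\to Q$ with $h(x,y)\ne x$ everywhere. This contradicts (a).

(b) ⇒ (a). Let $Q\subset X$ be a polytope and $h:\Gamma_Q\to Q$ continuous. Since $\Gamma_Q$ is compact, $X\times Y$ is completely regular, and $Q$ is homeomorphic to a cube, $h$ extends continuously to $h:X\times Y\to Q$. Likewise, there is a retraction $r:X\to Q$. Fix a norm on the span of $Q$, and put
$$S\equiv Q,\qquad\phi(x,y,u)=|u-h(x,y)|-|r(x)-h(x,y)|.$$
Conditions (i)–(iii) hold. If $(\hat x,\hat y)$ is a solution, the choice $u=h(\hat x,\hat y)$ gives $|\hat x-h(\hat x,\hat y)|\le0$. ∎

Combining Theorem 2 with Lemma 1(b), we obtain the following.

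**COROLLARY 1.** *Let $X$ be a nonempty convex subset of a t.v.s. and $Y$ a completely regular space. Let $T:X\multimap Y$ be u.s.c. with compact values that are acyclic over a fixed field. If $S$ and $\phi$ satisfy* (i)–(iii)*, then* (GQEP) *has a solution.*

*Remarks.* 1. Corollary 1 contains Theorem 0, since an u.s.c. map with closed values in $X$ is closed. Neither set need be admissible, $Y$ needs no linear structure, and $T$ need not be compact. Also, $\phi$ need only be defined on $D_S$.

2. Universal maps need not be acyclic or have continuous selections. Let $f:X\times[0,1]^k\to[0,1]^k$ be continuous, and let
$$T(x)=\{y:f(x,y)=y\}$$
be the solution set of a lower-level problem. Given $h:\Gamma_Q\to Q$, extend it to $Q\times[0,1]^k$ and apply Brouwer's theorem to $(h,f)$. This shows that $T$ is universal, although its values may be disconnected.

## 5. A UNIVERSAL MAP WITHOUT FIXED POINTS

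In this section we show that admissibility, although unnecessary in Theorem 2, cannot be dropped from the corresponding fixed point theorem. The construction follows the idea of Cauty's metric linear space that is not an absolute retract [4].

We use two known results. By Dranishnikov [7], [8, Section 7], there are a compact metric space $K$ of integral cohomological dimension at most $3$ and a continuous $u:K\to\Sigma^4$ that is nontrivial on reduced complex $K$-theory with finite coefficients. In particular,
$$0\ne[u]\in\mathbb S^4(K).$$
By the Edwards–Walsh theorem [20], there are a compact metric space $L$ with $\dim L\le3$ and a continuous surjection $f:L\to K$ with cell-like fibers.

For a compact metric space $A$, let $P_j(A)$ be the weak\* compact space of probability measures on $A$ with support of at most $j$ points. Identify $A$ with $P_1(A)$.

Let $E$ be the space of finitely supported signed measures on $K$. Give it the direct limit topology of the weak\* compact sets of measures with at most $j$ atoms and total variation at most $j$. Finite products commute with such countable limits of compact spaces, so $E$ is a t.v.s. The closed convex set $X=\bigcup_jP_j(K)$ has the direct limit topology of the $P_j(K)$.

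**LEMMA 4.** *There are an open neighborhood $O$ of $K$ in $X$ and a continuous extension $\bar u:O\to\Sigma^4$ of $u$ such that $[\bar u|_A]=0$ in $\mathbb S^4(A)$ for every compact $A\subset O$ contained in a polytope of $X$.*

*Proof.* Let $f_j:P_j(L)\to P_j(K)$ be induced by $f$. The space $P_j(L)$ is a countable union of compact sets embeddable in $L^j\times[0,1]^j$, so it is finite-dimensional.

The fiber of $f_j$ over a measure with distinct atoms $y_1,\dots,y_l$ and masses $t_1,\dots,t_l$ is
$$\{\nu\in P_j(C_1\sqcup\dots\sqcup C_l):\nu(C_i)=t_i\text{ for all }i\},\qquad C_i=f^{-1}(y_i).$$
This construction gives a contractible compactum when the $C_i$ are replaced by contractible compacta, and it commutes with decreasing intersections. Every cell-like compactum is homeomorphic to a decreasing intersection of contractible compacta [12]. So the fibers of $f_j$ are acyclic over $\mathbb Z$.

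We construct compact sets $O_j\subset P_j(K)$ and continuous $u_j:O_j\to\Sigma^4$ such that $O_{j+1}$ is a neighborhood of $O_j$ in $P_{j+1}(K)$, $u_{j+1}$ extends $u_j$, and
$$[u_jf_j]=0\quad\text{in }\mathbb S^4(f_j^{-1}(O_j)).\tag{5}$$
Start with $O_1=K$ and $u_1=u$. Then (5) holds because $\dim L\le3$.

Given $O_j$ and $u_j$, the inclusion $f_j^{-1}(O_j)\subset f_{j+1}^{-1}(O_j)$ is an isomorphism on integral cohomology, by (C). By (E), $[u_jf_{j+1}]=0$ on the larger set. Extend $u_j$ over a compact neighborhood $O_{j+1}$ of $O_j$. By the continuity in (A), condition (5) holds for $j+1$ if this neighborhood is small enough.

The union $O=\bigcup_jO_j$ is open in $X$, and the $u_j$ define a continuous $\bar u$ on it. A set $A$ as in the statement is finite-dimensional and lies in some $P_l(K)$, hence by compactness in some $O_j$. By (C) and (E), $f_j^{-1}(A)\to A$ is an isomorphism on $\mathbb S^4$. Now (5) gives $[\bar u|_A]=0$. ∎

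**THEOREM 3.** *There are a convex subset $X$ of a metrizable t.v.s. and a compact closed universal map $T:X\multimap X$ without fixed points.*

*Proof.* Keep the notation above. Since $K$ is compact, there is a neighborhood $V$ of $0$ in $E$ such that
$$x\in X,\ y\in K,\ x-y\in V\quad\Longrightarrow\quad x\in O\ \text{ and }\ |\bar u(x)-u(y)|<1.\tag{6}$$
Choose a continuous $F$-seminorm $\|\cdot\|$ on $E$ and $\varepsilon>0$ with $\{v:\|v\|\le\varepsilon\}\subset V$. After adding $\sum_i2^{-i}\min\{1,|v(g_i)|\}$, where $(g_i)$ is dense in $C(K)$, we may assume that it is an $F$-norm. From now on give $E$ the resulting metrizable vector topology. The topologies of $K$ and of polytopes do not change.

Define
$$T(x)=\{y\in K:\|x-y\|\ge\varepsilon\}.$$
If $T(x)$ were empty, (6) would make $u$ null-homotopic. So $T$ is a compact closed map, and it has no fixed point.

Suppose that $T$ is not universal, and let $Q$, of dimension $m$, be a polytope on which the condition fails. Write $Q\times K=\Gamma_Q\cup H$, where
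$$H=\{(x,y)\in Q\times K:\|x-y\|\le\varepsilon\}.$$
By Lemma 1(a), the class $\tau\times1\in\mathbb S^m(Q\times K,\partial Q\times K)$ vanishes on $(\Gamma_Q,\Gamma_{\partial Q})$. It therefore lifts to
$$\mathbb S^m\big(Q\times K,\ \Gamma_Q\cup(\partial Q\times K)\big).$$

By (6), the projection of $H$ to $Q$ is a compact subset of $O$, and the functions $(x,y)\mapsto u(y)$ and $(x,y)\mapsto\bar u(x)$ are homotopic on $H$. Lemma 4 shows that $1\times[u]$ vanishes on $H$. So it lifts to $\mathbb S^4(Q\times K,H)$.

The product of the two lifts lies in $\mathbb S^{m+4}(Q\times K,Q\times K)=0$. Hence $\tau\times[u]=0$ in $\mathbb S^{m+4}(Q\times K,\partial Q\times K)$. But this class is the $m$-fold suspension of $[u]\ne0$, a contradiction. ∎

*Remarks.* 1. The map $T$ belongs to $\mathfrak B$. Hence Park's theorem [15], that compact closed self-maps in $\mathfrak B$ of admissible convex sets have fixed points, fails without admissibility, even in metrizable spaces. We make no such claim for acyclic maps.

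2. In Theorem 2 the constraint map cannot be allowed to depend on $y$. With $X$ and $T$ as in Theorem 3, take $Y=K$, $S(x,y)=\{y\}$, and $\phi=0$. A solution would be a fixed point of $T$.
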